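\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Path-Independence in Sequential Tests\\ of a Wiener Drift under Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what is lost when a sequential test must carry the past in a single ordered state-variable, or belief. The data are a Wiener process in $\R^d$ whose drift lies in one of two disjoint compact sets, and all error probabilities must be at most $\alpha\to0$. If the belief may be combined with a clock, we find the optimal expected duration to first order under every model. It is at most $2d$ times the unrestricted optimum, and $2d$ is sharp. Without a clock, and for tests whose forecasts move continuously, there is a dichotomy. If the convex hulls of the two sets are disjoint, order $\log(1/\alpha)$ suffices; if moreover one set is convex, a possibly misspecified Bayesian is asymptotically minimax in this class. If the hulls meet, the duration must grow as a power of $1/\alpha$, which we determine for finite sets. For drift $0$ against drift $\pm1$ it is $\alpha^{-3}$, up to logarithms. For i.i.d.\ data on $k$ letters and finitely many positive models, the worst-case factor lost with a clock lies between $2k-2$ and $2k$.
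\end{abstract}

\section{Introduction}

Models of learning agents, institutions and markets usually carry the past forward in one number, the belief in the outcome at stake. With i.i.d.\ data and one model for each outcome, nothing is lost by this \citep{WW}. Model uncertainty changes the position. \citet{Wren} argues that, under his conditions, beliefs built on different models cannot be time-homogeneous functions of one another, so that a misspecified belief fails as a state-variable for the objective probability. \citet{CE} determine, for a class of diffusion experiments, when the exact posterior is autonomous. Such results concern whether a \emph{given} process is path-independent. They leave open how much a decision-maker must lose by insisting on path-independence, when free to redesign the belief.

We answer this for tests of a Wiener drift. The updating rule may be Bayesian or not, and no smoothness is asked of it. The simplest case shows the pattern. To test drift $0$ against drift $\pm1$ with errors at most $\alpha$, the least worst-case expected duration is as follows.
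\begin{center}
\begin{tabular}{ll}
\hline
What the test may depend on & Duration as $\alpha\to0$\\
\hline
the data history (classical) & $(2+o(1))\log(1/\alpha)$\\
one belief and the time (Theorem \ref{t1}) & $(4+o(1))\log(1/\alpha)$\\
one continuously moving belief (Theorem \ref{t2}) & $\alpha^{-3+o(1)}$\\
\hline
\end{tabular}
\end{center}
Wren distinguishes dependence on history from dependence on time, and regards the latter as arguably not real path-dependence. Here giving up the first costs a bounded factor, and giving up the second as well has an exponential cost.

The nearest earlier work restricts the \emph{number} of memory states \citep{Cover,HC}; see the survey of \citet{BOS}, which also discusses the value of a clock. We allow a continuum of states and use only their order, as in the monotone branching programs of \citet{MZ}. \citet{FII} rank given misspecified Bayesians by their speed of learning, whereas we optimise over updating rules. The rate in Theorem \ref{t1} has the max--min form of \citet{Chernoff} for sequential design. Our tests see all the data, however, and the choice of a `design' is forced on them by the order of the beliefs.

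Section \ref{setup} gives the definitions and Section \ref{main} the results, including one for discrete data. Sections \ref{state} and \ref{error} draw implications. The longer proofs are in the appendices. We use standard stochastic calculus \citep{RY,JS}, and no result of \citet{Wren}.

\section{Setup}\label{setup}

\subsection{Sequential Tests under Model Uncertainty}

Let $\{\F_t\}$ be a right-continuous filtration, in which the data $X$ are a standard Wiener process in $\R^d$ under $P_0$. The model with drift $\theta$ is given by
\[
\frac{dP_\theta}{dP_0}\Big|_{\F_t}=\exp\big(\theta\cdot X_t-|\theta|^2t/2\big).
\]
The filtration may carry private randomness, and its choice is part of the design of a test.

Outcome $b\in\{0,1\}$ means $\theta\in\Theta_b$, where $\Theta_0,\Theta_1\subset\R^d$ are disjoint, non-empty and compact. Put $\Theta=\Theta_0\cup\Theta_1$. A \emph{test} is a stopping time $T$, with $E_\theta T<\infty$ on $\Theta$, and an $\F_T$-measurable decision $D\in\{0,1\}$. It has \emph{level} $\alpha\in(0,1/2)$ if $P_\theta(D\ne b)\le\alpha$ for all $\theta\in\Theta_b$ and both $b$. Throughout, $\ell:=\log(1/\alpha)$.

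For unrestricted tests the optimal duration is $(1+o(1))\ell/I(\theta)$ \citep{Chernoff,KS}, where
\[
I(\theta):=\tfrac12\dist(\theta,\Theta_{1-b})^2,\qquad\theta\in\Theta_b .
\]

\subsection{Path-Independence}

The \emph{forecast} of a test under model $\theta$ is the c\`adl\`ag martingale $N^\theta_t:=P_\theta(D=1\mid\F_t)$. It equals $D$ from time $T$ on.

\begin{definition}\label{d1}
A test is \emph{belief-based} if there are a real adapted process $\{\pi_t\}$, with $\pi_0$ non-random, and non-decreasing functions $u_{\theta,t}$ such that
\[
N^\theta_t=u_{\theta,t}(\pi_t)\quad\text{almost surely, for each }\theta\in\Theta\text{ and }t\ge0 .
\]
It is \emph{path-independent} if moreover $u_{\theta,t}$ does not depend on $t$. It is \emph{continuous} if its forecasts have continuous paths.
\end{definition}

\begin{remark}\label{scope}
The definition says that, whichever model is true, the prospects of the test depend on the past only through the belief, and rise with it. Some requirement of order is needed, since a real number can encode a whole history.

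The definition covers every \emph{order-preserving recursion}. By this we mean that $\pi_t$ is obtained from $\pi_s$ by a non-decreasing map, which depends on $s$, $t$ and the data increments and fresh randomness in between, and that the two decisions are absorbing extreme states. Another example is the exit from an interval of a non-degenerate diffusion
\[
d\pi=f(\pi)\cdot dX+g(\pi)\,dt+h(\pi)\,dW',
\]
with Lipschitz coefficients and private Wiener noise $W'$. This test is path-independent. It includes Bayes' Rule for any pair of models, and belief-dependent over- or underreaction. Continuity is automatic whenever $X$ and private Wiener processes generate the filtration.
\end{remark}

\subsection{Two Geometric Quantities}

For $\theta\in\Theta_b$ define
\begin{equation}\label{J}
J(\theta):=\max_{\lambda}\ \min_{\theta'\in\Theta_{1-b}}\ \frac12\int\big(v\cdot(\theta-\theta')\big)_+^2\,\lambda(dv),
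\end{equation}
where $\lambda$ ranges over probability measures on the unit sphere. The maximum exists by compactness, and $J$ is continuous. The uniform measure on $\pm e_1,\dots,\pm e_d$ shows that $J\ge I/(2d)>0$.

\begin{definition}\label{d2}
Let $a_{-m},\dots,a_0,\dots,a_n$ be affine functions on $\R^d$, with $m,n\ge1$. Put $a_-=\max_{i\le0}a_i$, $a_+=\max_{i\ge0}a_i$ and $a_*=a_-\vee a_+$. The sequence is a \emph{landscape} if
\[
a_-\ge a_++1\ \text{ on }\Theta_1,\qquad a_+\ge a_-+1\ \text{ on }\Theta_0 .
\]
Its \emph{depth} is the non-negative number
\[
\max_{\theta\in\Theta}\ \max_{i\le j\le k,\ i\le0\le k}\ (a_i+a_k-a_j-a_*)(\theta).
\]
Let $\kappa$ be the infimum of the depths of all landscapes.
\end{definition}

One may read $a_j(\theta)$ as the potential felt at site $j$ by a belief started at site $0$. Each model must face its highest barrier on the way to the wrong decision. The depth measures the worst trap which these barriers create.

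\section{Main Results and Proof}\label{main}

\subsection{A Belief with a Clock}

A pair of random variables is \emph{comonotone} if its law is carried by a totally ordered subset of $\R^2$. Equivalently, $(Y_1-Y_1')(Y_2-Y_2')\ge0$ almost surely for an independent copy $Y'$.

\begin{lemma}\label{l1}
For each $\nu$ in a countable subset of $\R^d$, let $Z^\nu$ be a c\`adl\`ag $P_\nu$-supermartingale, bounded below by a positive constant. Suppose each pair $(Z^\nu_t,Z^{\nu'}_t)$ is comonotone. Then there is one predictable process $\{v_t\}$ of unit vectors such that, for all $\nu$, all $\mu\in\R^d$ and all bounded stopping times $\sigma$,
\begin{equation}\label{growth}
E_\mu\log Z^\nu_\sigma\le E_\mu\log Z^\nu_0+\frac12E_\mu\int_0^\sigma\big(v_t\cdot(\mu-\nu)\big)_+^2\,dt .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{A}. Comonotone processes must respond to the data along a common ray, so a belief gathers evidence in one direction at a time.

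\begin{theorem}\label{t1}
Every belief-based test of level $\alpha$ satisfies
\[
E_\theta T\ge\frac{(1-\alpha)\ell-\log2}{J(\theta)}\qquad\text{for all }\theta\in\Theta .
\]
Conversely, there are order-preserving recursions of level $\alpha$, without private randomness, for which $E_\theta T\le(1+o(1))\ell/J(\theta)$ as $\alpha\to0$, uniformly on $\Theta$.
\end{theorem}

\begin{proof}
Let $\mu\in\Theta_1$. Apply Lemma \ref{l1} to $Z^\nu=N^\nu+\alpha$, with $\nu$ in a countable dense subset of $\Theta_0$ and $\sigma=T\wedge t$, and let $t\to\infty$. We have $Z^\nu_0\le2\alpha$ and $E_\mu\log(D+\alpha)\ge-\alpha\ell$. Hence
\[
(1-\alpha)\ell-\log2\le E_\mu T\cdot\frac12\int\big(v\cdot(\mu-\nu)\big)_+^2\,\lambda(dv),
\]
where $\lambda$ is the normalised expected occupation measure of $\{v_t:t\le T\}$ under $P_\mu$. As $\lambda$ does not depend on $\nu$, we may minimise over $\nu$, which gives the bound. For models in $\Theta_0$, use $1-N$ in place of $N$. The tests attaining the bound are built in Appendix \ref{B}.
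\end{proof}

\subsection{A Belief Alone}

Subtracting a linear function of time from the data translates $\Theta$. So any chosen model may be taken to be $0$.

\begin{lemma}\label{l2}
Consider a continuous path-independent test of level $\alpha$. Let $F\subset\Theta$ be finite, contain $0$, and meet both $\Theta_0$ and $\Theta_1$. There are $y_0\in(0,1)$ and a locally absolutely continuous $\Phi:(0,1)\to\R^d$, with $\Phi(y_0)=0$, for which the following holds. For each $\theta\in F$ the measure $s_\theta(dy)=e^{\theta\cdot\Phi(y)}dy$ has finite mass $S_\theta$, and
\begin{align}
P_\theta(D=1)&=s_\theta(0,y_0)/S_\theta,\label{oc}\\
E_\theta T&\ge\frac12\int_0^1\frac{s_\theta(0,y\wedge y_0)\,s_\theta(y\vee y_0,1)}{S_\theta\,e^{\theta\cdot\Phi(y)}}\,|\Phi'(y)|^2\,dy.\label{time}
\end{align}
\end{lemma}

The proof is in Appendix \ref{C}. Thus the test has the scale functions of a diffusion, although no Markov property was assumed, and its log-scale densities are affine in the drift.

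\begin{lemma}\label{l3}
We have $\kappa<\infty$. If $\Theta$ is finite, $\kappa$ is attained, and is the least of the values of finitely many linear programmes. Suppose $\sum p_\mu\mu=\sum q_\nu\nu$ for finite convex combinations from $\Theta_1$ and $\Theta_0$, with least weights $p,q>0$. Then
\begin{equation}\label{klow}
\kappa\ge\frac{p+q}{2-p-q}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=\dist(\Theta_0,\Theta_1)$ and $K=4/(3\delta^2)$. Take the affine functions $K(|\theta|^2-|\theta-\xi|^2)$, with $\xi$ in a finite $\delta/2$-net of $\Theta_1$ for negative indices and of $\Theta_0$ for positive ones. With $a_0=-K\delta^2$ they form a landscape.

For finite $\Theta$, keep from any landscape only $a_0$ and one maximising function for each model. The result is a landscape of no greater depth. Once the indices of these maximisers are fixed, minimising the depth is a linear programme, bounded below by $0$.

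For (\ref{klow}), take a landscape of depth $\gamma$ and put $w=a_-\wedge a_+$. Each $\nu$ in the combination attains $a_*(\nu)$ at some index $k(\nu)>0$. Let $j=k(\nu_1)$ be the least of these. The definition of depth gives $a_j(\nu)\ge w(\nu)-\gamma$ for each $\nu$. Also $a_j(\nu_1)\ge w(\nu_1)+1$, and $a_j\le w$ on $\Theta_1$. Since $a_j$ is affine,
\[
\sum p_\mu w(\mu)\ge\sum q_\nu w(\nu)+q(1+\gamma)-\gamma .
\]
Adding the mirror-image inequality gives $2\gamma\ge(p+q)(1+\gamma)$.
\end{proof}

Let $\mathcal T(\alpha)$ be the infimum of $\sup_{\theta\in\Theta}E_\theta T$ over continuous path-independent tests of level $\alpha$. Put $\Delta:=\dist(\conv\Theta_0,\conv\Theta_1)$.

\begin{theorem}\label{t2}\leavevmode
\begin{enumerate}
\item[(a)] If $\Delta>0$, then $\mathcal T(\alpha)\le2\ell/\Delta^2$, by Wald's test between the closest points of the two hulls. If moreover $\Theta_0$ or $\Theta_1$ is convex, then $\mathcal T(\alpha)=(1+o(1))\,2\ell/\Delta^2$.
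\item[(b)] If $\Delta=0$, then
\[
0<\liminf_{\alpha\to0}\frac{\log\mathcal T(\alpha)}{\ell}\le\limsup_{\alpha\to0}\frac{\log\mathcal T(\alpha)}{\ell}\le\kappa .
\]
If moreover $\Theta$ is finite, there are constants $c,C>0$ such that, for small $\alpha$,
\[
c\,\alpha^{-\kappa}\le\mathcal T(\alpha)\le C\,\alpha^{-\kappa}\log^2(1/\alpha).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{D}. Every landscape yields a test, which uses private Wiener noise. Conversely, Lemma \ref{l2} allows a landscape to be extracted from every test.

\subsection{Discrete Data}

Now let the data be i.i.d.\ on $k\ge2$ letters, and let $\Theta_0,\Theta_1$ be disjoint finite sets of strictly positive laws. Definition \ref{d1} applies with integer times. For $P\in\Theta_b$ the unrestricted optimum is $(1+o(1))\ell/I(P)$, where $I(P)=\min_{Q\in\Theta_{1-b}}\mathrm{KL}(P\|Q)$.

\begin{theorem}\label{t3}
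For all such hypotheses there are belief-based tests of level $\alpha$ with $E_PT\le(2k+o(1))\ell/I(P)$ for all $P\in\Theta$. The statement becomes false if $2k$ is replaced by a constant below $2k-2$. For $k=2$ the best constant is $2$.
\end{theorem}

The proof is in Appendix \ref{E}.

\begin{remark}\label{jumps}
In contrast, the power law of Theorem \ref{t2}(b) does not extend to discrete data. The following example adapts Parrondo's games \citep{HA}. Test heads-probability $p=1/2$ against $p\in\{1/4,3/4\}$ with an integer belief. It moves up by one with probability $0.23$, whatever the data. It moves down by one with probability $1/2$ after a head at an even site or a tail at an odd site, and otherwise stays. Its drift has the sign of $0.23^2-p(1-p)/4$, which is negative for the fair coin and positive for the other two. Thresholds at distance of order $\ell$ therefore give level $\alpha$ in expected time $O(\ell)$.
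\end{remark}

\section{Implications for the Choice of State-Variables}\label{state}

We return to Wiener data. By Theorem \ref{t1}, the factor $I/J$ is the exact price of reducing the state to a belief and a clock.

\begin{proposition}\label{p1}
We have $1\le I(\theta)/J(\theta)\le2d$. For $\theta\in\Theta_b$ the ratio is $1$ if and only if
\begin{equation}\label{free}
\dist(\theta,\Theta_{1-b})=\dist(\theta,\conv\Theta_{1-b}).
\end{equation}
It is $2d$ if $\Theta_{1-b}$ is a sphere centred at $\theta$, or is the set $\{\theta\pm re_i:i\le d\}$.
\end{proposition}

\begin{proof}
Let $\theta^*\in\Theta_{1-b}$ be nearest to $\theta$. Taking $\theta'=\theta^*$ in (\ref{J}) gives $J\le I$. Equality forces $\lambda$ to be the point mass at the direction $v^*$ of $\theta-\theta^*$. It therefore holds exactly when $v^*\cdot(\theta-\theta')\ge|\theta-\theta^*|$ on $\Theta_{1-b}$, which is (\ref{free}). The bound $J\ge I/(2d)$ was noted above. In the last two cases, averaging over $\theta'=\theta\pm re_i$ gives $J\le r^2/(4d)=I/(2d)$.
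\end{proof}

So when (\ref{free}) fails at $\theta$, tests that are first-order efficient at $\theta$ cannot be belief-based for small $\alpha$. This is path-dependence relative to every scalar process that could serve in Definition \ref{d1}, including the exact posterior probability of the outcome.

With a known baseline, $\Theta_0=\{0\}$, the loss is one-sided. Condition (\ref{free}) holds throughout $\Theta_1$, so a departure from the baseline is detected at full speed. Confirming the baseline can take $2d$ times as long as it otherwise would.

\section{Implications for Inferential Error}\label{error}

Theorem \ref{t2}(a) gives a reason to adopt a misspecified model. Let $\Theta_0=\{0\}$ and $\Theta_1=\{e_1,\dots,e_d\}$, with $d\ge2$. Among continuous path-independent tests, an asymptotically minimax one is that of a Bayesian who tests $0$ against $(1/d,\dots,1/d)$, a model known to be false. Its duration is asymptotically $2d\ell$. Here $J(0)=1/(2d)$, so even a clock would not improve the worst case.

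When the hulls meet, no such choice of model helps. Let $\Theta_0=\{0\}$ and $\Theta_1=\{-s,t\}$, with $0<s\le t$. The landscape
\[
(a_{-2},a_{-1},a_0,a_1)=(-2\theta/s,\ 2\theta/t,\ 0,\ 1)
\]
has depth $1+2s/t$. This equals the bound (\ref{klow}) with $p=s/(s+t)$ and $q=1$. Hence
\[
\kappa=1+2s/t,
\]
which is $3$ in the symmetric case. The cause is that a barrier protecting one alternative from error is a trap under the other. Similarly $\kappa=1$ for $\Theta_1=\{\pm e_1\}$ and $\Theta_0=\{\pm e_2\}$, by (\ref{klow}) and the landscape $(-\theta_1,\theta_1,0,\theta_2,-\theta_2)$.

\citet{Wren} suggests that a biased prior and a misreaction to data might be set against each other to manage the total error. The above limits what this can achieve. Consider drift $0$ against $\pm1$, and a belief or price following a diffusion as in Remark \ref{scope}. Whatever its starting point, coefficients and thresholds, expected durations of at most $\tau$ leave a worst-case error of at least $c\,\tau^{-1/3}$ for large $\tau$. With a clock the error can be $e^{-(1+o(1))\tau/4}$.

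\appendix

\section{Proof of Lemma \ref{l1}}\label{A}

Let $K^\nu_t=d\langle Z^\nu,X\rangle_t/dt\in\R^d$. It does not depend on the model.

\emph{Step 1: local behaviour.} Fix $Y=(Z^\nu,Z^{\nu'})$, and work under $P_0$ on a bounded time interval. Split the bracket of the continuous martingale part of $Y$ into absolutely continuous and singular parts. After adjoining independent Wiener processes, we can then write
\[
Y=\int\Sigma\,dB+A+M^{\rm d}+M^{\rm s}.
\]
Here $B$ is a Wiener process whose first $d$ coordinates are $X$, and the two rows of $\Sigma$ begin with $K^\nu$ and $K^{\nu'}$. The process $A$ has finite variation. The local martingale $M^{\rm d}$ is purely discontinuous with bounded jumps, and $M^{\rm s}$ is a continuous local martingale with singular bracket.

Write $\delta_hY_t=(Y_{t+h}-Y_t)/\sqrt h$. We claim that
\begin{equation}\label{local}
\delta_hY_t-\Sigma_t\,\delta_hB_t\to0\quad\text{in }P_0\otimes dt\text{-measure as }h\downarrow0 .
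\end{equation}
By localisation we may assume the martingales are bounded in $L^2$. Treat the four terms in turn.
\begin{itemize}
\item For $\int\Sigma\,dB$, the difference in (\ref{local}) tends to $0$ in $L^2(P_0\otimes dt)$, by It\^o's isometry and the continuity of translations in $L^2$.
\item Paths of finite variation are differentiable almost everywhere, so $\delta_hA\to0$.
\item $M^{\rm d}$ is an $L^2$-limit of finite-variation martingales. Every $L^2$-bounded martingale $M$ has $\int E|\delta_hM_t|^2dt\le E|M_\infty|^2$ for all $h$. So $\delta_hM^{\rm d}\to0$ in measure.
\item For almost every $t$, the bracket of $M^{\rm s}$ almost surely increases by $o(h)$ over $[t,t+h]$. Lenglart's inequality gives $\delta_hM^{\rm s}_t\to0$ in probability.
\end{itemize}

\emph{Step 2: a common ray.} Along a subsequence, (\ref{local}) holds in probability for almost every $t$. Fix such a $t$. Take a copy $(Y'_{t+h},B'_{t+h})$ of $(Y_{t+h},B_{t+h})$, conditionally independent of it given the past at $t$. Both $Y_{t+h}$ and $Y'_{t+h}$ lie in one totally ordered set. So the two coordinates of $(Y_{t+h}-Y'_{t+h})/\sqrt{2h}$ have a non-negative product.

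By (\ref{local}) this vector converges in law to $\Sigma_t\xi$, with $\xi$ standard Gaussian and independent of $\Sigma_t$. Two linear forms with a non-negative product lie on a common ray from the origin. Hence so do $K^\nu_t$ and $K^{\nu'}_t$, almost everywhere. Enumerate the models, and let $v_t$ be the direction of the first non-zero $K^\nu_t$, or $e_1$ if there is none. Then $K^\nu=|K^\nu|v$ almost everywhere, for all $\nu$.

\emph{Step 3: growth.} Drop the index $\nu$. Under $P_\nu$, $Z$ is a local martingale minus an increasing process. Under $P_\mu$ it acquires the extra drift $K\cdot(\mu-\nu)\,dt$, by Girsanov's theorem. Its continuous bracket increases by at least $|K|^2dt$, and the jump terms in It\^o's formula for $\log Z$ are non-positive. With $k_t=|K_t|/Z_{t-}$ we obtain, for a $P_\mu$-local martingale $L$ started at $0$,
\[
\log Z_t\le\log Z_0+L_t+\int_0^t\Big(k_s\,v_s\cdot(\mu-\nu)-\frac{k_s^2}2\Big)ds .
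\]
Since $k\ge0$, the integrand is at most $\frac12(v_s\cdot(\mu-\nu))_+^2$. Localisation and Fatou's lemma give (\ref{growth}).\qed

\section{The Tests of Theorem \ref{t1}}\label{B}

\emph{Choice of checks.} Fix $0<\varepsilon<\min J/5$. Choose $\eta>0$ such that $2\eta\operatorname{diam}\Theta\le\varepsilon$, and such that $J$ differs by at most $\varepsilon$ at points within distance $\eta$. Take $\eta$-nets $\theta_1,\dots,\theta_n$ of $\Theta_1$ and $\theta_{-1},\dots,\theta_{-n}$ of $\Theta_0$, allowing repeats. Order them so that $J_j:=J(\theta_j)$ is non-decreasing in $|j|$ on each side.

Approximate the optimal measure in (\ref{J}) for $\theta_j$ by an empirical measure, losing at most $\varepsilon$. This gives sequences of unit vectors $(v_{j,i})_{i\ge1}$ with a common period $m$. For every $\theta'$ on the side opposite to $\theta_j$, the numbers $c_{j,i}(\theta')=\frac12\big(v_{j,i}\cdot(\theta_j-\theta')-2\eta\big)_+^2$ then satisfy
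\begin{equation}\label{period}
\frac1m\sum_{i=1}^mc_{j,i}(\theta')\ge J_j-2\varepsilon .
\end{equation}
Divide time into blocks of length $h=\sqrt\ell$, and let $x_i$ be the increment of $X$ over block $i$. Check $(j,i)$ \emph{passes} if $v_{j,i}\cdot(x_i/h-\theta_j)\ge-2\eta$. Under $\theta'$ it passes with probability at most $e^{-hc_{j,i}(\theta')}$. Under a model within $\eta$ of $\theta_j$ it fails with probability at most $e^{-h\eta^2/2}$.

\emph{The test.} Put $r_j=\lceil h/(J_j-3\varepsilon)\rceil$ and $r^*=\max_jr_j$. Take $\ell$ so large that every $r_j>nm$. The test moves on rungs $-n,\dots,n$, in rounds of $r^*$ blocks. Each round starts on rung $n$. At the end of block $i$ of a round, the following are applied in order.
\begin{enumerate}
\item On rung $j\ne0$, move one rung towards $0$ if check $(j,i)$ fails.
\item If $i=nm$ and the rung is $0$, move to rung $-n$.
\item On rung $j\ne0$ with $r_j\le i$, stop with $D=\mathbf 1_{\{j>0\}}$.
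\end{enumerate}
An undecided round ends on rung $0$, and a new round begins.

On rung $j$, during a block $i$ that began at time $s$, put
\[
\pi_t=j+\tfrac12\tanh\big(\operatorname{sgn}(j)\,v_{j,i}\cdot(X_t-X_s)\big),
\]
with $\pi_t=0$ on rung $0$. After stopping, put $\pi=\pm(n+1)$ according to the decision. Evolution within a block preserves order, and so does move 1. Move 2 does because negative rungs are not yet occupied. Move 3 does because $r_j$ is non-increasing in $|j|$ on each side. A restart does because $0$ is then the only undecided state. So this is an order-preserving recursion.

\emph{Errors.} Suppose a round ends wrongly on rung $j$. Discard its first $nm$ blocks. In the rest, the test descends towards $j$ through rungs $j'$ of the same sign, with $J_{j'}\ge J_j$. The number of possible itineraries is polynomial in $\ell$. In each, all but $O(nm)$ of at least $r_j$ blocks can be grouped into full periods of passed checks on a single rung. By independence and (\ref{period}), its probability is at most
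\[
\exp\Big(-\ell\,\frac{J_j-2\varepsilon}{J_j-3\varepsilon}+O(\sqrt\ell)\Big).
\]
So a round errs with probability $o(\alpha)$, uniformly on $\Theta$.

\emph{Duration.} Let $\theta$ be within $\eta$ of a net point $\theta_j$ on its own side. With probability $1-o(1)$ all checks $(j,i)$, $i\le r^*$, pass. If $j>0$, the test then stops by block $r_j$. If $j<0$, then by (\ref{period}) each positive rung has, in each period, a check that fails with probability $1-o(1)$. So with probability $1-o(1)$ the test moves to rung $-n$ after block $nm$, and again stops by block $r_j$.

Rounds are independent and last $O(\ell)$. Hence the total error is $o(\alpha)$, and $E_\theta T\le\ell/(J(\theta)-4\varepsilon)+o(\ell)$ uniformly. Let $\varepsilon\to0$ slowly as $\alpha\to0$.\qed

\section{Proof of Lemma \ref{l2}}\label{C}

The models in $F$ are equivalent on $\F_T$, because $T$ is finite under each. So both decisions have positive probability under each model. Put $M=N^0$ and $y_0=M_0\in(0,1)$.

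\emph{Step 1: $N^\theta=\psi_\theta(M)$ for increasing homeomorphisms $\psi_\theta$ of $[0,1]$.} By Definition \ref{d1} and continuity, the vector $(N^\theta_t)_{\theta\in F}$ stays in a fixed compact, totally ordered subset $\mathcal C$ of $[0,1]^F$. It reaches each of $(0,\dots,0)$ and $(1,\dots,1)$ with positive probability. The sum of coordinates therefore maps $\mathcal C$ homeomorphically onto $[0,|F|]$, and each point of the arc $\mathcal C$ is visited with positive probability.

Suppose coordinate $\theta$ equals $c$ on a maximal non-degenerate subarc. If $c\in\{0,1\}$, equivalence forces all coordinates to equal $c$ there, which is impossible. If $0<c<1$, consider the first time after a visit to the subarc at which $N^\theta$ leaves $c$. This time is finite. As a time-changed Wiener process, $N^\theta$ takes values both above and below $c$ arbitrarily soon afterwards. The vector then lies alternately beyond the two ends of the subarc, contrary to continuity. So every coordinate is strictly increasing along $\mathcal C$.

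\emph{Step 2: $\psi''$ is a Radon measure on $(0,1)$.} Here $\psi=\psi_\theta$ and $N=N^\theta$. This step adapts the theorem of \citet{CJPS} on semimartingale functions of a Wiener process. Under $P_0$, $N$ has finite-variation part $A=-\langle N,\theta\cdot X\rangle$, whose total variation satisfies
\[
V_t\le|\theta|\big(T\langle N\rangle_t\big)^{1/2}.
\]
It\^o's formula for $N^2$ gives, at localising times $\sigma$,
\[
E_0\langle N\rangle_\sigma\le1+2|\theta|\big(E_0T\cdot E_0\langle N\rangle_\sigma\big)^{1/2}.
\]
Hence $E_0\langle N\rangle_T$ and $E_0V_T$ are finite.

Observe $M$ at its successive moves between neighbouring points of $(y_0+\varepsilon\mathbb Z)\cap[0,1]$, until it reaches an extreme one. This gives a simple symmetric random walk. On a fixed compact subinterval of $(0,1)$, each grid point $y$ has at least $c/\varepsilon$ expected visits. During each step from $y$, the conditional mean increment of $A$ is $\frac12(\psi(y+\varepsilon)-2\psi(y)+\psi(y-\varepsilon))$. Summing over that subinterval,
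\[
\varepsilon^{-1}\sum_y|\psi(y+\varepsilon)-2\psi(y)+\psi(y-\varepsilon)|\le2E_0V_T/c .
\]
So the second derivatives of the linear interpolants of $\psi$ have locally bounded mass. The claim follows as $\varepsilon\to0$.

\emph{Step 3: the form of $\psi$.} By the Kunita--Watanabe inequality, $d\langle M,X\rangle=\beta\,d\langle M\rangle$ with $|\beta|^2d\langle M\rangle\le dt$. Replace $\beta$ by its orthogonal projection on the span of $F$, which preserves this inequality and each $\theta\cdot\beta$. Let $\bar\beta(y)$ be the conditional mean of $\beta$ given $M=y$, under the finite measure $dP_0\,d\langle M\rangle$.

The local time of $M$ has mean $E_0L^y_T=2(y\wedge y_0)(1-y\vee y_0)>0$. Since $E_0T<\infty$, it follows that $\bar\beta$ is locally square integrable. Before $M$ leaves $(0,1)$, the It\^o--Tanaka formula gives
\begin{equation}\label{tanaka}
\frac12\int L^y_t\,\psi''(dy)=A_t=-\int_0^t\psi'_-(M)\,\theta\cdot\beta\,d\langle M\rangle .
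\end{equation}
Integrate $f(M_t)$ against both sides, for bounded Borel $f$ of compact support, and take expectations. The occupation formula yields $\psi''(dy)=-2\psi'(y)\,\theta\cdot\bar\beta(y)\,dy$. With $\Phi(y)=-2\int_{y_0}^y\bar\beta$, this gives $\psi'=e^{\theta\cdot\Phi}/S_\theta$, and hence (\ref{oc}).

\emph{Step 4: duration.} Substitute this $\psi$ in (\ref{tanaka}). We get $\theta\cdot\beta=\theta\cdot\bar\beta(M)$ for all $\theta\in F$, so $\beta=\bar\beta(M)$, $d\langle M\rangle$-almost everywhere. Therefore, almost surely under every model in $F$,
\[
T\ge\frac14\int_0^T|\Phi'(M)|^2d\langle M\rangle=\frac14\int_0^T\frac{|\Phi'(M)|^2}{\psi'(M)^2}\,d\langle N\rangle .
\]
Under $P_\theta$ the martingale $N$ has expected local time $2\psi(y\wedge y_0)(1-\psi(y\vee y_0))$ at $\psi(y)$. The occupation formula gives (\ref{time}).\qed

\section{Proof of Theorem \ref{t2}}\label{D}

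\subsection{Upper Bounds}

For (a), let $\bar\mu\in\conv\Theta_1$ and $\bar\nu\in\conv\Theta_0$ be closest points. Stop when
\[
l_t=(\bar\mu-\bar\nu)\cdot\big(X_t-t(\bar\mu+\bar\nu)/2\big)
\]
reaches $\pm\ell$. Its variance rate is $\Delta^2$. Under every model its drift points to the correct threshold and has size at least $\Delta^2/2$. So the error is at most $e^{-\ell}$, and the expected duration at most $2\ell/\Delta^2$.

For (b), take a landscape of depth $\gamma$. For $y\in[j,j+1]\subset[-m,n]$ put
\[
H(y,\theta)=(1-\chi(y-j))\,a_j(\theta)+\chi(y-j)\,a_{j+1}(\theta)=:g(y)+\theta\cdot\Psi(y),
\]
where $\chi$ is smooth and non-decreasing, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Let $\ell'=\ell+\log(4(m+n))$ and $1/\varsigma=\ell'(1+\sup|\Psi'|)$. Start at $\pi_0=0$ and solve
\[
d\pi=-\tfrac12\varsigma^2\ell'\big(g'(\pi)\,dt+\Psi'(\pi)\cdot dX\big)+\big(\varsigma^2-\tfrac14\varsigma^4\ell'^2|\Psi'(\pi)|^2\big)^{1/2}dW' .
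\]
The coefficients are Lipschitz. Stop with $D=0$ at $-m$ and with $D=1$ at $n$.

Under $P_\theta$ this diffusion has variance rate $\varsigma^2$ and scale measure $s(dy)=e^{\ell'H(y,\theta)}dy$. The test is continuous and path-independent. We have
\[
s(-m,0)\le me^{\ell'a_-},\qquad s(0,n)\le ne^{\ell'a_+},\qquad s(-m,n)\ge\tfrac14e^{\ell'a_*},
\]
so the error is at most $4(m+n)e^{-\ell'}=\alpha$. The Green function formula gives
\[
E_\theta T=\frac2{\varsigma^2}\int_{-m}^n\frac{s(-m,y\wedge0)\,s(y\vee0,n)}{s(-m,n)\,e^{\ell'H(y,\theta)}}\,dy .
\]
For $y\in[j,j+1]$ with $j\ge0$, we have $H(y)\ge a_j\wedge a_{j+1}$, and $H\le\max(H(y),a_{j+1},\dots,a_n)$ on $[y,n]$. So the integrand is at most $4mn\,e^{\gamma\ell'}$. The same holds for $y<0$. Hence $E_\theta T\le C\ell^2\alpha^{-\gamma}$ on $\Theta$. With Lemma \ref{l3}, this proves both upper bounds in (b).

\subsection{A Bound on Traps}

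Take a continuous path-independent test of level $\alpha$, and a set $F$ as in Lemma \ref{l2}. Put $\tau=1+\max_FE_\theta T$ and $\rho=\max_F|\theta|$. Moving outwards from $y_0$, cut $(y_0,1)$ into intervals $\Gamma_1,\Gamma_2,\dots$ and $(0,y_0)$ into $\Gamma_{-1},\Gamma_{-2},\dots$, each with $\int_{\Gamma_r}|\Phi'|=1$. An outermost interval, if there is one, may have a smaller integral. Write $\Gamma_{\ge r}$, $\Gamma_{<0}$ and so on for unions. Then, for $\theta\in F$,
\begin{equation}\label{trap}
\begin{aligned}
s_\theta(\Gamma_{<0})\,s_\theta(\Gamma_{\ge r})&\le2\tau S_\theta\,s_\theta(\Gamma_r),\qquad r>0,\\
s_\theta(\Gamma_{\le r})\,s_\theta(\Gamma_{>0})&\le2\tau S_\theta\,s_\theta(\Gamma_r),\qquad r<0 .
\end{aligned}
\end{equation}
Indeed, let $r>0$. If $\Gamma_r$ is not outermost, Cauchy--Schwarz gives $\int_{\Gamma_r}|\Phi'|^2e^{-\theta\cdot\Phi}\ge1/s_\theta(\Gamma_r)$. So (\ref{time}) gives
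\[
s_\theta(\Gamma_{<0})\,s_\theta(\Gamma_{>r})\le2(\tau-1)S_\theta\,s_\theta(\Gamma_r).
\]
This is trivial for an outermost interval. Now add $s_\theta(\Gamma_{<0})s_\theta(\Gamma_r)\le S_\theta s_\theta(\Gamma_r)$. The case $r<0$ is symmetric.

\subsection{Lower Bound in (b)}

First let $\Theta=F$ be finite, with $n$ elements. Constants $C$ depend only on $F$. Let $y_r$ be the endpoint of $\Gamma_r$ nearest to $y_0$, and put $a_r(\theta)=\log|\Gamma_r|+\theta\cdot\Phi(y_r)$. Then
\begin{equation}\label{cell}
|a_r(\theta)-\log s_\theta(\Gamma_r)|\le\rho\qquad(\theta\in F).
\end{equation}
There may be very many intervals, none with much mass. We merge them by the moving-knife procedure of fair division \citep{DS}.

Each $\nu\in\Theta_0$ has $s_\nu(y_0,1)\ge S_\nu/2$, by (\ref{oc}). Move right from $y_0$ until the interval swept has $s_\nu$-mass $S_\nu/(2n)$ for some $\nu\in\Theta_0$. Assign it to that $\nu$, and repeat with the remaining models. A remaining model loses at most $S_\nu/(2n)$ at each stage, so every model is served before $1$ is reached. Do the same to the left of $y_0$ for $\Theta_1$.

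For $\xi\in F$, let $R_\xi$ be the finite set of $r$ for which $\Gamma_r$ overlaps the interval of $\xi$ in positive length. Successive sets $R_\xi$ are ordered, sharing at most an end index. Let $w_r$, $r\in R_\xi$, be probabilities proportional to $e^{a_r(\xi)}$, and define the affine function
\[
b^\xi=\sum_{r\in R_\xi}w_r(a_r-\log w_r).
\]
By Jensen's inequality,
\begin{equation}\label{merge}
\min_{r\in R_\xi}a_r\le b^\xi\le\log\sum_{r\in R_\xi}e^{a_r},
\end{equation}
with equality on the right at $\xi$. So $b^\xi(\xi)\ge\log S_\xi-C$. List the $b^\xi$ in the order of their intervals, and insert the constant $b_0=a_{-1}\wedge a_1$ at the position of $y_0$. Call this sequence $(b_i)$.

\emph{Separation.} For $\mu\in\Theta_1$ we have $b_-(\mu)\ge\log S_\mu-C$. By (\ref{cell}), (\ref{merge}) and (\ref{oc}),
\[
b_+(\mu)\le\log s_\mu(y_0,1)+\rho\le\log S_\mu-\ell+\rho .
\]
The same holds on $\Theta_0$ with the sides exchanged. Hence $(b_i)/(\ell-C)$ is a landscape for small $\alpha$.

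\emph{Depth.} Fix $\theta\in F$ and $i\le j\le k$ with $i\le0\le k$. If $j\in\{i,k\}$, then $b_i+b_k-b_j-b_*\le0$. So let $i<j<k$. If $j>0$, then (\ref{merge}) gives an $r>0$ in the index set of $b_j$ with $b_j(\theta)\ge a_r(\theta)$. Moreover
\[
b_i(\theta)\le\log s_\theta(\Gamma_{<0})+\rho,\qquad b_k(\theta)\le\log s_\theta(\Gamma_{\ge r})+\rho,\qquad b_*(\theta)\ge\log S_\theta-C .
\]
Now (\ref{trap}) gives $(b_i+b_k-b_j-b_*)(\theta)\le\log\tau+C$. The case $j<0$ is symmetric. For $j=0$, use (\ref{trap}) with the $r\in\{-1,1\}$ for which $a_r=b_0$.

Thus $\kappa(\ell-C)\le\log\tau+C$, that is, $\tau\ge c\alpha^{-\kappa}$. Since $\kappa>0$ by Lemma \ref{l3}, the bound for finite $\Theta$ follows. For general compact sets with $\Delta=0$, apply it to finite subsets whose hulls meet.

\subsection{Lower Bound in (a)}

By symmetry let $\Theta_0$ be convex. Translate so that $\bar\nu=0\in\Theta_0$, and write $\bar\mu$ as a convex combination of finitely many $\mu_i\in\Theta_1$. Let $F$ consist of $0$ and the $\mu_i$. Then $|\bar\mu|=\Delta$ and $y_0\le\alpha$.

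By (\ref{trap}) with $r=-1$, we have $s_{\mu_i}(y_0,1)\le4\tau s_{\mu_i}(\Gamma_{-1})\le4e^\rho\tau\alpha$. By (\ref{oc}) and (\ref{time}), the function
\[
R(\theta)=\frac12\int_{y_0}^1|\Phi'(y)|^2\int_y^1e^{\theta\cdot(\Phi(x)-\Phi(y))}dx\,dy
\]
satisfies $R(\mu_i)\le\tau/(1-\alpha)$. Both $s_\theta(y_0,1)$ and $R(\theta)$ are convex in $\theta$, so both bounds hold at $\bar\mu$.

Put $U(y)=s_{\bar\mu}(y,1)$, and change variable to $z=\log(U(y_0)/U(y))\in[0,\infty)$. Regard $\phi=\bar\mu\cdot\Phi$ as a function of $z$. Then $\phi(0)=0$, $dy=U(y_0)e^{-z-\phi}dz$, and
\[
\mathcal E:=\int_0^\infty\Big(\frac{d\phi}{dz}\Big)^2dz\le2\Delta^2R(\bar\mu).
\]
For $0<\eta<1$ we have $|\phi(z)|\le\sqrt{\mathcal Ez}\le(1-\eta)z+\mathcal E/(4(1-\eta))$. Therefore
\[
\frac12\le1-y_0=U(y_0)\int_0^\infty e^{-z-\phi}dz\le\frac{4e^\rho\tau\alpha}{\eta}\exp\Big(\frac{\Delta^2\tau}{2(1-\eta)(1-\alpha)}\Big).
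\]
Hence $\liminf_{\alpha\to0}\tau/\ell\ge2(1-\eta)/\Delta^2$. Let $\eta\to0$.\qed

\section{Proof of Theorem \ref{t3}}\label{E}

\emph{Upper bound.} Use the test of Appendix \ref{B}, with one rung for each model and blocks of $h=\lceil\sqrt\ell\,\rceil$ observations. The rung of $P$ cycles through the $2k$ checks $\pm(\hat P(x)-P(x))\ge-\eta$, where $\hat P$ is the empirical law of the block. Under $P$, each fails with probability exponentially small in $h$.

Under $Q$, Chernoff's bound shows that one of the two checks for letter $x$ passes with probability at most $\exp(-h[\mathrm{kl}(P(x),Q(x))-\varepsilon])$, if $\eta$ is small. Here $\mathrm{kl}$ is the binary divergence. Since $\mathrm{kl}(p,q)\ge p\log(p/q)-p+q$, these divergences sum to at least $\mathrm{KL}(P\|Q)$. So (\ref{period}) holds with $I(P)/(2k)$ in place of $J_j$, and the rest of the proof is unchanged. For $k=2$ each binary divergence equals $\mathrm{KL}(P\|Q)$, which gives $I(P)/2$.

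\emph{Lower bound.} Let $d=k-1$ and let $P$ be uniform. Choose $\xi(x)\in\R^d$ with mean zero and identity covariance under $P$. For large $n$ put
\[
Q_\nu(x)=\big(1+\nu\cdot\xi(x)/\sqrt n\big)/k,\qquad\nu\in\{\pm e_1,\dots,\pm e_d\}.
\]
Take $\Theta_1=\{P\}$ and $\Theta_0=\{Q_\nu\}$. Then $I(P)=(1+o(1))/(2n)$.

Consider families of positive $Q_\nu$-martingales $(Z^\nu_i)_{i\le n}$, started at $1$ and pairwise comonotone at each time, with any private randomness. Let $\gamma_n$ be the supremum of $\frac1{2d}\sum_\nu E_P\log Z^\nu_n$ over these. For a belief-based test, apply this bound to $N^\nu+\alpha$ on each block of $n$ observations, conditionally on the past and after dividing by the initial values. As in Theorem \ref{t1},
\[
(1-\alpha)\ell-\log2\le\gamma_n\,(1+E_PT/n).
\]
It therefore suffices to prove $\limsup_n\gamma_n\le1/(4d)$.

Take nearly optimal families, add a fixed $\eta>0$ to each process, and freeze them after time $n$. Let $\Lambda^\nu_i$ be the likelihood ratio of $Q_\nu$ to $P$. For $i\le n$, Cauchy--Schwarz gives
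\[
E_P\sqrt{Z^\nu_i}\le\big((1+\eta)E_P[1/\Lambda^\nu_i]\big)^{1/2}\le C .
\]
So the $Z^\nu_i$ are tight and the $\log Z^\nu_n$ are uniformly integrable. Pass to a subsequence realising the upper limit, along which, under $P$,
\[
\Big(n^{-1/2}\sum_{i\le nt}\xi(x_i),\ (Z^\nu_{\lfloor nt\rfloor})_\nu\Big)_{t\in\mathbb Q_+}
\]
converges in finite-dimensional distributions, say to $(X,Z)$.

The increments of $X$ are those of a Wiener process, and are independent of the past of $(X,Z)$. Jointly with the above, $\Lambda^\nu_{\lfloor nt\rfloor}$ converges to $e^{\nu\cdot X_t-t/2}$. Test the martingale identity for $Z^\nu\Lambda^\nu$ against non-negative, continuous, compactly supported functions of finitely many past and present values. Fatou's lemma shows that $Z^\nu_te^{\nu\cdot X_t-t/2}$ is a supermartingale. Comonotonicity is closed under convergence in law.

Taking right limits gives c\`adl\`ag processes with the same properties, with $EZ^\nu_0\le1+\eta$ and with $Z^\nu_1$ unchanged. Lemma \ref{l1} applies on $[0,1]$ with $\mu=0$. Since $\sum_\nu(-v\cdot\nu)_+^2=1$ for every unit vector $v$, it gives
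\[
\limsup_n\gamma_n\le\log(1+\eta)+\frac1{4d}.
\]
Let $\eta\to0$.\qed

\end{document}
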